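# Tight Query Complexity of Snapshot Methods for Non-convex Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Tao showed that the SCVR method finds an approximate stationary point of a composition of two finite sums, with $n$ outer and $m\le n$ inner components, in $O(n^{4/5}/\varepsilon)$ queries. We prove that the exponent $4/5$ is forced by the way SCVR samples. For $n^{2/5}\le m\le n$, every algorithm that evaluates randomly drawn outer components at snapshot-based estimates of the inner function, one component per estimate, needs $\Omega(n^{4/5}/\varepsilon)$ queries. The algorithm may be adaptive and randomized, remember every index and answer, and process them arbitrarily. For $m\ge n^{2/3}$ we also determine the complexity, up to constants, for every outer mini-batch size $b$. The known gain $b^{-1/5}$ at $m=n$ improves to $b^{-3/10}$, and the known single-sample rate $m^{4/5}$ for $m>n$ improves to $m^{2/3}n^{2/15}$. Both improvements are optimal in this class, and no batch size gives a rate below $(m+n)^{2/3}$.

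## 1 Introduction

We consider the non-convex composition problem

$$\min_x\ f(x)=F(G(x))=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big),\tag{1}$$

with inner function $G$ and outer function $F$. It models policy evaluation and, with $m=n$, stochastic neighbor embedding [1, 2]. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. We write $N=m+n$ and $m=n^{m_0}$.

The SCVR methods of Liu, Liu and Tao [1] periodically evaluate all components at a snapshot $\tilde x$. Between snapshots they form

$$\hat G=G(\tilde x)+\frac1A\sum_{j\in\mathcal A}\big(G_j(x)-G_j(\tilde x)\big)\tag{2}$$

from a mini-batch $\mathcal A$ of size $A$, and evaluate $b$ random outer gradients at $\hat G$. Their analysis gives an unusual exponent $4/5$ and a threshold $m_0=2/5$, below which it is better to compute $G$ exactly. Two questions follow.

- Do the numbers $4/5$ and $2/5$ come from the analysis, from the update rule, or from the samples themselves?
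- How much could be gained by making the best possible use of such samples?

We answer both for *snapshot methods* (Definition 1). These obtain outer gradients as SCVR does and are otherwise unrestricted. Let $\mathrm{QC}_b$ be their optimal query complexity with outer mini-batches of size at most $b$.

| Setting | Upper bound in [1] | Optimal order (this paper) |
|---|---|---|
| $b=1$, $\frac14\le m_0\le\frac25$ | $n^{2/3+m_0/3}$ | $n^{2/3+m_0/3}$ |
| $b=1$, $\frac25\le m_0\le1$ | $n^{4/5}$ | $n^{4/5}$ |
| $b=1$, $m_0>1$ | $n^{4m_0/5}$ | $n^{2m_0/3+2/15}$ |
| any $b$, $\frac23\le m_0\le1$ | $n^{2/3}+n^{4/5}b^{-1/5}$ | $n^{2/3}+n^{4/5}b^{-3/10}$ |
| $b=\infty$, $m_0\ge\frac23$ | $N^{2/3}$ | $N^{2/3}$ |

*Table 1: Query complexity of snapshot methods, with the factor $1/\varepsilon$ omitted.*

### 1.1 Results

Put

$$c_1=N^{3/5}n^{1/5}b^{-3/10},\qquad c_2=N^{2/3}n^{2/15}b^{-1/3}.$$

**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ such that the following hold, with absolute implied constants, whenever $\varepsilon\le\varepsilon_0N^{-2/3}$.

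(a) If $n^{1/4}\le m\le n$, then $\mathrm{QC}_1=\Theta\big(\min\{n^{2/3}m^{1/3},n^{4/5}\}/\varepsilon\big)$.

(b) If $m\ge n^{2/3}$, then $\mathrm{QC}_b=\Theta\big(\max\{N^{2/3},c_1,c_2\}/\varepsilon\big)$ for every $b\in\{1,2,\dots,\infty\}$.

The upper bound in (a) is the rate of [1]. The lower bounds are new, as are the upper bounds in (b) wherever they improve on [1]. The lower bounds hold even when the $G_j$ are linear and known in advance.

### 1.2 Our Technique

The hard instance is a chain of $\Theta(1/\varepsilon)$ links, each locked by a random vector. A method that spends $c$ queries per link can afford one snapshot every $\tau=N/c$ links. Take $m=n$ and $b=1$ for illustration.

- **A counter.** In the usual chains, $\tau$ links cover distance only $\sqrt\tau$. We add a coordinate that must advance by one per link. A typical link is then at distance of order $\tau$ from every snapshot.
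- **A gate.** The hint that unlocks a link appears only where $\hat G$ has error $O(1)$. At distance $\tau$ this requires $A\gtrsim\tau^2$.
- **Masks at all scales.** Each $F_i$ covers the hint with noise of size $\tau$, so about $\tau^2$ outer samples are needed. A method with memory can cancel a mask once it draws the same index twice, and cheap inaccurate samples help it do so. We therefore place masks at every dyadic scale $\mu\le\tau$. Removing the masks down to scale $\mu$ makes a sample roughly $(\tau/\mu)^2$ times more informative, but this happens with probability only $(\mu/\tau)^3$.

Together these give $c\gtrsim\tau^4$, that is, $c\gtrsim n^{4/5}$. For larger $m$ or $b$, repeated indices do help, and our improved algorithms exploit them.

### 1.3 Related work

Stochastic composition methods go back to [2]. The estimate (2) was introduced in [3], following SVRG [4]. The non-convex analysis in [1] builds on [5], and Huo et al. [6] also obtained the rate $N^{2/3}/\varepsilon$. The SVRG-type algorithms of [1, 3, 6] are snapshot methods.

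Recursive estimators reach $O(N+\sqrt N/\varepsilon)$ [7, 8]. They are not snapshot methods, because they update the inner estimate recursively and evaluate one outer index at two successive estimates. For a single finite sum, the order $\sqrt n/\varepsilon$ is optimal under mean-squared smoothness [9, 10] and, by Peng, Tang and Jia [11], under individual smoothness. We know of no earlier lower bound above the square-root order for snapshot methods on (1). Theorem 1 separates them polynomially from recursive methods. Other restricted forms of access have been studied, including hidden component indices [12] and biased gradient oracles [13].

We use several known ideas. Gated chains, random directions and radial truncation come from Carmon et al. [14]. The closest construction is [11], which hides each direction under dense noise in every component. There the noise belongs to one link, whereas our masks are shared by many links and occur at all scales. Our algorithms use normalized steps [9], gradient tables [15], nested reference points [16], and a collision statistic of the kind used in distribution testing [17].

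## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. Dimensions are arbitrary and finite. We normalize the constants of [1].

**Assumption 1.** Each $G_j$ satisfies $\|\partial G_j\|\le1$, and $\partial G_j$ is $1$-Lipschitz.

**Assumption 2.** Each $F_i$ satisfies $\|\nabla F_i\|\le1$, and $\nabla F_i$ is $1$-Lipschitz.

**Assumption 3.** $f(0)-\inf f\le1$.

Then every map $x\mapsto\partial G_j(x)^{\mathsf T}\nabla F_i(G(x))$ is $2$-Lipschitz, and so is $\nabla f$.

**Definition 1.** A *snapshot method with batch limit $b$* is a randomized algorithm that adaptively performs the following operations and then outputs any point.

- **Inner query** (cost $1$). Choose $j$ and $x$, and receive $G_j(x)$ and $\partial G_j(x)$.
- **Snapshot** (cost $N$). Choose $\tilde x$. Receive the values and derivatives of all $G_j$ at $\tilde x$ and of all $F_i$ at $G(\tilde x)$.
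- **Sampling step** (cost $A+b'$). Choose $x$, an earlier snapshot $\tilde x$, a set $\mathcal A\subseteq[m]$ of size $A\ge1$, real weights $\vartheta_j$, and an integer $1\le b'\le b$. Put
$$\hat G=G(\tilde x)+\sum_{j\in\mathcal A}\vartheta_j\big(G_j(x)-G_j(\tilde x)\big).$$
Then $b'$ independent uniform indices $i\in[n]$ are drawn. For each, receive $i$, $F_i(\hat G)$ and $\nabla F_i(\hat G)$.

$\mathrm{QC}_b$ is the least deterministic budget with which such a method guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ under Assumptions 1–3.

These costs agree with those of [1] up to constant factors. The definition covers (2), importance sampling of inner components, and exact evaluation of $G$. We call $G(\tilde x)$ or $\hat G$ the *outer point* of the operation, and each random draw of an outer index a *sample*. Without loss of generality, a method is defined and respects its budget on every sequence of answers.

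## 3 Lower bound for the non-convex composition problem

Fix $1\le c\le N$ and put $\tau=N/c$. For $\mu\ge1$ define

$$\nu(\mu)=\frac{c\mu}{1+\min\{m,\tau^2/\mu^2\}/b},\qquad\theta_\mu=\Big(\frac{\nu(1)\nu(\mu)}{n\mu^2}\Big)^{1/4}.\tag{3}$$

Roughly, $\nu(\mu)$ is the number of samples with inner error $\mu$ that the budget of $\mu$ links can buy. Fix $\Gamma\ge1$ and suppose that one of two conditions holds.

- **(i)** $c\le\min\{m,\tau^2\}$.
- **(ii)** $n\ge2$, and for some power of two $1\le R\le\tau$, with $\mathcal R=\{1,2,4,\dots,R\}$,
$$\frac{\nu(1)}{R^2}+\sum_{\mu\in\mathcal R}\theta_\mu\le\Gamma.$$

### 3.1 The hard instance

We build the instance at unit scale and normalize it in Section 6. Let $T\ge\tau^2$ be the number of links and $D$ a large dimension. The variable is

$$x=(s,y,z_1,\dots,z_T)\in\mathbb R\times(\mathbb R^D)^{T+1}.$$

Here $s$ is the counter, $y$ receives the hints, and $z_k$ records that link $k$ is open. Outer points are $w=(x,v)$ with $v\in\mathbb R^m$.

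**Inner components.** With $\mathbf e_j$ the standard basis of $\mathbb R^m$, set

$$G_j(x)=\big(x,\ s(\mathbf e_j-\mathbf 1/m)\big),\qquad\text{so that}\quad G(x)=(x,0).$$

**The chain.** Let $\Psi(t)$ equal $0$ for $t\le\frac14$, $\sin^2(2\pi(t-\frac14))$ on $[\frac14,\frac12]$, and $1$ for $t\ge\frac12$. Then

$$\Psi'=4\pi\sqrt{\Psi(1-\Psi)}\le2\pi.\tag{4}$$

Put $\chi(s,v)=1-\Psi(\|(s,v)\|)$ and $W(z)=\sqrt{1+(\|z\|-2)_+^2}$. Draw independent $u_1,\dots,u_T\sim\mathcal N(0,\mathrm{Id}/D)$ and define

$$\omega_k(z)=2\langle u_k,z\rangle-\|z\|^2,\qquad E_k(z)=\exp\omega_k(z),$$

$$p_k=\Psi(\omega_k(z_k)),\quad q_k=\Psi(\omega_k(y)),\quad\kappa=\sum_{k=1}^Tp_k,\quad V=\sum_{k=1}^Tp_k(1-p_k).$$

With $p_0=1$, $p_{T+1}=0$ and $\beta=10^{-3}$, let

$$\begin{aligned}\Phi(w)={}&W(y)+\sum_{k=1}^TW(z_k)+\sqrt{(s-\kappa-1)^2+(1+V)^2}-3\kappa\\&-\sum_{k=1}^Tp_{k+1}E_k(z_k)-\beta\sum_{k=1}^T\chi(s-k,v)\,p_{k-1}\big(E_k(y)+q_kE_k(z_k)\big).\end{aligned}\tag{5}$$

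The square root pulls $s$ to the first closed link $k$. The last sum then pulls $y$, and afterwards $z_k$, toward $u_k$.

**The masks.** In case (i), every outer component is $H_i=\Phi$.

In case (ii), partition $[n]$ into pairs and at most one triple, and let $P(i)$ be the group of $i$. Assign coefficients $\sigma_i$ equal to $(1,-1)$ on each pair and $(1,1,-2)$ on the triple. Put $a_\mu=\mu\theta_{2\mu}$ for $\mu<R$, and $a_R=R$. Draw further independent vectors $\xi_{P,\mu,l}\sim\mathcal N(0,\mathrm{Id}/D)$ and set

$$H_i(w)=\Phi(w)+\sigma_i\sum_{\mu\in\mathcal R}\sum_{l=0}^{\lfloor T/\mu\rfloor}a_\mu\,\chi\Big(\frac{s-l\mu}{8\mu},\frac v{8\mu}\Big)\frac{\langle\xi_{P(i),\mu,l},y\rangle}{\sqrt{1+\|y\|^2/\mu^2}}.\tag{6}$$

In both cases $\frac1n\sum_iH_i=\Phi$. Call the instance *regular* if all its Gaussian vectors have squared norm in $[\frac34,\frac54]$. Their number does not depend on $D$, so this has probability tending to $1$ as $D\to\infty$.

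**Lemma 1.** There is $L\ge1$, depending only on $\Gamma$, such that on a regular instance each $\nabla H_i$ is $L$-Lipschitz, $\|\nabla H_i\|\le L\sqrt T$, and $\Phi(0)-\inf\Phi\le LT$.

**Lemma 2.** There is an absolute constant $\gamma>0$ such that, on a regular instance, $p_T<\frac12$ implies $\|\nabla_x\Phi(x,0)\|>\gamma$.

### 3.2 Query complexity analysis

**Theorem 2.** There is $\varepsilon_\Gamma>0$, depending only on $\Gamma$, such that under (i) or (ii),

$$\mathrm{QC}_b\ge\varepsilon_\Gamma\,c/\varepsilon\qquad\text{for all }\varepsilon\le\varepsilon_\Gamma/\tau^2.$$

Under (i) this holds even if a sampling step costs only $A$.

**Corollary 1.** The lower bounds of Theorem 1 hold.

**Remark 1.** Corollary 10 of [1] charges a parallel outer mini-batch as one query. For $m_0\le1$ and $b=n^{b_0}$ it states the bound $O(n^{4/5-b_0/5}/\varepsilon)$ for all $b_0>0$. By case (i), this cannot hold when $b_0>2/3$ and $2/3\le m_0\le1$.

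## 4 Matching methods for the non-convex composition problem

Again $c$ is the target cost per iteration and $\tau=N/c$.

> **Algorithm 1.** Input: $\eta\in(0,1]$. Set $x_0=0$ and $K=2\lceil\eta^{-2}\rceil$. For $t=0,\dots,K-1$:
> 1. If $\lceil\tau\rceil$ divides $t$, take a snapshot at $\tilde x=x_t$.
> 2. Compute an estimate $h_t$ of $\nabla F(G(x_t))$ as below. Let $h_t^\circ$ be its projection onto the unit ball.
> 3. Form $\partial\hat G=\partial G(\tilde x)+\frac1B\sum_j(\partial G_j(x_t)-\partial G_j(\tilde x))$ from $B=\lceil\tau^2\rceil$ fresh uniform indices.
> 4. Set $g_t=\partial\hat G^{\mathsf T}h_t^\circ$ and $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with no move if $g_t=0$.
>
> Output a uniformly random iterate among the $K/2$ with the smallest $\|g_t\|$.

Note that $\|x_t-\tilde x\|\le\tau\eta$. A *$\mu$-estimate* is (2) at $x_t$ with $\lceil\tau^2/\mu^2\rceil$ independent uniform indices, or $G(x_t)$ itself if that number exceeds $m$. It satisfies

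$$\mathbb E\|\hat G-G(x_t)\|^2\le\mu^2\eta^2.\tag{7}$$

An *$(r,\mu)$-list* consists of $\lceil r/b\rceil$ sampling steps, each with a fresh $\mu$-estimate and $b$ samples. Sample $e$ has index $i_e$ and outer point $w_e$. If $r\ge b$, the list has between $r$ and $2r$ samples and costs

$$O\big(r\,(1+\min\{m,\tau^2/\mu^2\}/b)\big).\tag{8}$$

For a list $\mathcal L$ and a table $\phi=(\phi_1,\dots,\phi_n)$, put

$$\mathrm{Est}(\mathcal L,\phi)=\frac1n\sum_i\phi_i+\frac1{|\mathcal L|}\sum_{e\in\mathcal L}\big(\nabla F_{i_e}(w_e)-\phi_{i_e}\big).$$

The snapshot table is $\tilde\phi_i=\nabla F_i(G(\tilde x))$.

**Estimator I**, for Theorem 1(a). Take $b=1$ and $c=\min\{n^{2/3}m^{1/3},n^{4/5}\}$. Set $h_t=\mathrm{Est}(\mathcal L_t,\tilde\phi)$ for a fresh $(\tau^2,1)$-list $\mathcal L_t$.

For Theorem 1(b), put $\lambda=\tau/\sqrt b$ and $I=c/\lambda^2=bc^3/N^2$. Direct substitution gives

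$$I^2\lambda/n=(c/c_1)^5,\qquad I/n^{2/5}=(c/c_2)^3.\tag{9}$$

The next two estimators assume $c=\max\{c_1,c_2\}\ge N^{2/3}$ and $N\ge2^9$. In particular $\tau^2\le c$ and $I\ge b$. Both draw a fresh $(I,1)$-list $\mathcal L_t$ at every iteration.

**Estimator II**, when $c=c_2$. Put $\mu_0=n^{1/5}$. By (9), $I=\mu_0^2$ and $\mu_0\le\lambda$. Let $l^*$ be the least integer with $2^{l^*}\mu_0\ge\tau$. For each level $0\le l\le l^*$, keep a $(3(l+1)n,\,2^l\mu_0)$-list, redrawn every $\lceil2^l\mu_0\rceil$ iterations.

Let $\phi_i$ be the first gradient with index $i$ in the lowest-level list that contains $i$, or $\tilde\phi_i$ if none does. Set $h_t=\mathrm{Est}(\mathcal L_t,\phi)$.

**Estimator III**, when $c=c_1>c_2$. Put $r=c\lambda=I\lambda^3$. By (9), $I^2\lambda=n$ and $I\ge n^{2/5}$. Hence

$$Ir=n\lambda^2,\qquad I\ge\lambda^2,\qquad\lambda^3=c^2/n\ge N^{1/3}\ge8.\tag{10}$$

Divide time into windows of $\lceil\lambda\rceil$ iterations. At the start of a window, draw two independent $(r,\lambda)$-lists $\mathcal C$ and $\mathcal S$, and compute $h^0=\mathrm{Est}(\mathcal C,\tilde\phi)$.

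At iteration $t$, let $U$ be the set of indices in the lists $\mathcal L_{t'}$, $t'<t$, of this window. Let $\mathcal S_t=\{e'\in\mathcal S:i_{e'}\notin U\}$, and set

$$h_t=h^0+\frac1{|\mathcal L_t||\mathcal S|}\sum_{e\in\mathcal L_t}\sum_{e'\in\mathcal S_t}X_{ee'},\qquad X_{ee'}=n\,\mathbf 1\{i_e=i_{e'}\}\big(\nabla F_{i_e}(w_e)-\nabla F_{i_{e'}}(w_{e'})\big).\tag{11}$$

Using only $\mathcal S_t$ excludes the stored samples that have already influenced the iterates.

### 4.1 Convergence analysis

**Lemma 3.** Each of the three estimators satisfies $\mathbb E\|h_t-\nabla F(G(x_t))\|^2=O(\eta^2)$.

**Theorem 3.** With any of them, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2=O(\eta^2)$.

### 4.2 Query complexity analysis

**Corollary 2.** The upper bounds of Theorem 1 hold.

**Remark 2.** For $m=n$, the rate $n^{2/3}/\varepsilon$ is attainable exactly when $b=\Omega(n^{4/9})$. The analyses in [1, 6] use $b$ of order $n^{2/3}$.

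## 5 Bound analysis

### 5.1 The bounds on the hard instance

**Proof of Lemma 1.** All functions involved have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. Since $\omega_k(z)=\|u_k\|^2-\|z-u_k\|^2$, the functions $\Psi\circ\omega_k$, $E_k$ and $\chi$ have values, gradients and Hessians bounded by absolute constants. The gradient and Hessian of $W$ are bounded as well.

In the last sum of (5), the terms have disjoint open supports. Apart from the square root, the remaining terms have a block-tridiagonal Hessian with bounded blocks. So all these terms together have gradient $O(\sqrt T)$ and Hessian $O(1)$.

Where $p_k>0$ we have $\|z_k-u_k\|\le1$, so (4) gives $\|\nabla p_k\|^2\le64\pi^2p_k(1-p_k)$. Hence

$$\|\nabla\kappa\|^2,\ \|\nabla V\|^2\le64\pi^2V.$$

Both $\kappa$ and $V$ have bounded block-diagonal Hessians. At the point $(s-\kappa-1,1+V)$, the Euclidean norm has gradient of length $1$ and Hessian of norm at most $1/(1+V)$. By the chain rule, the square root has gradient $O(\sqrt T)$ and Hessian $O(1)$.

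A scale-$\mu$ term of (6) is $a_\mu\mu$ times a function of $(s-l\mu,v,y)/\mu$ with bounded gradient and Hessian. Its gradient is therefore $O(a_\mu)$ and its Hessian is $O(a_\mu/\mu)$. At most eight terms per scale are active at any point. Moreover $\sum_\mu a_\mu/\mu\le\Gamma+1$, and $\sum_\mu a_\mu\le(\Gamma+1)\tau\le(\Gamma+1)\sqrt T$.

Finally, $\Phi(0)=O(T)$ and $\Phi\ge-O(T)$. ∎

**Proof of Lemma 2.** Put $\gamma_0=\exp(-25)$ and $\gamma=\gamma_0\beta/4$.

Suppose $\Psi(\omega_k(z))<1$. Then $\|z-u_k\|>\frac12$, so along $d=(z-u_k)/\|z-u_k\|$ we have $\partial_d\omega_k\le-1$. Also $\partial_dW\ge0$, because $W$ is convex and minimal at $u_k$. If $\|z\|\ge3$, then $\partial_dW\ge1/(5\sqrt2)$. If $\|z\|\le3$, then $E_k(z)\ge\gamma_0$. Thus

$$\partial_dW(z)+\alpha E_k(z)\ge\gamma_0\alpha\qquad(0\le\alpha\le1).\tag{12}$$

Viewing $p_k$ as a free variable in (5), we have $\partial\Phi/\partial p_k\le\sqrt2-3<-1$. Differentiating in $z_k$ along $d$ therefore gives

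$$p_k<1\ \Longrightarrow\ \|\nabla_{z_k}\Phi\|\ge\Psi'(\omega_k(z_k))+\gamma_0\max\{p_{k+1},\ \beta\chi(s-k,0)p_{k-1}q_k\}.\tag{13}$$

Assume $p_T<\frac12$ and $\|\nabla_x\Phi(x,0)\|\le\gamma$. By (4) and (13), $V\le\gamma^2$, and $p_k<\frac12$ implies $p_{k+1}<\frac12$. Let $k$ be the first index with $p_k<\frac12$. Then

$$|\kappa-(k-1)|\le\sum_{k'}\min\{p_{k'},1-p_{k'}\}\le2V.$$

The last term of (5) has $s$-derivative at most $4\pi\beta\exp(5/4)<0.044$ in absolute value. So the $s$-derivative of the square root is at most $0.05$ in absolute value, which forces $|s-\kappa-1|\le0.06$. Hence $|s-k|\le\frac14$. It follows that $\chi(s-k,0)=1$ and all other terms of that sum vanish.

If $q_k<1$, differentiating in $y$ and using (12) gives $\|\nabla_y\Phi\|\ge\gamma_0\beta p_{k-1}\ge2\gamma$. If $q_k=1$, then (13) gives $\|\nabla_{z_k}\Phi\|\ge2\gamma$. Either is a contradiction. ∎

### 5.2 The bound on the information about one link

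Let $0<\delta<1$, and run a snapshot method with budget $Q=\delta^2cT$ on $(G_j,H_i)$. An operation or sample is *$\rho$-near $k$* if its outer point satisfies $\|(s-k,v)\|<\rho$. Link $k$ is *neglected* in a run if both conditions below hold.

- **(N1)** No snapshot has $|\tilde s-k|\le10\tau$.
- **(N2)** In case (i), no sample is $\frac12$-near $k$. In case (ii), at most $\delta\nu(1)$ samples are $\frac12$-near $k$, and for each $\mu\in\mathcal R$ at most $\delta\nu(\mu)/\theta_\mu$ samples are $5\mu$-near $k$.

**Lemma 4.** In every run, all but at most $61\Gamma\delta T$ links are neglected.

**Proof.** There are at most $\delta^2T/\tau$ snapshots, so at most $21\delta^2T$ links violate (N1).

Consider a sampling step whose chosen $x$ has counter $\tilde s+\zeta$, and put $\vartheta=\sum_j\vartheta_j$. Its outer point has $s=\tilde s+\vartheta\zeta$, and by Cauchy–Schwarz,

$$\|v\|^2=\zeta^2\Big(\sum_j\vartheta_j^2-\frac{\vartheta^2}m\Big)\ge(s-\tilde s)^2\Big(\frac1A-\frac1m\Big).$$

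Suppose the step is $5\mu$-near a link satisfying (N1), where $1\le\mu\le\tau$. Then $|s-\tilde s|>5\tau$ and $\|v\|<5\mu$, so

$$A\ge\tfrac12\min\{m,\tau^2/\mu^2\}.\tag{14}$$

In case (i), a step that is $\frac12$-near such a link has $A\ge c/2$ and is $\frac12$-near no other link. So at most $2\delta^2T$ further links violate (N2). This count charges only $A$ per step.

In case (ii), by (14) the step costs at least $c\mu/(2\nu(\mu))$ per sample. It is $5\mu$-near at most $10\mu$ links. Summed over the links satisfying (N1), the number of $5\mu$-near samples is thus at most $20\delta^2T\nu(\mu)$. Hence at most $20\delta\theta_\mu T$ of these links exceed the limit at scale $\mu$. Taking $\mu=1$ also shows that at most $20\delta T$ exceed the first limit. Summing proves the claim. ∎

By averaging, we can fix $k$ with

$$\Pr(k\text{ is not neglected})\le61\Gamma\delta.\tag{15}$$

Let $\Phi^{(k)}$ be (5) with $p_{k'}$ and $q_{k'}$ replaced by $0$ for all $k'\ge k$. It does not involve $u_{k+1},\dots,u_T$. It involves $u_k$ only through the hint

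$$-\beta\chi(s-k,v)p_{k-1}E_k(y).$$

A point *hits* if $\omega_{k'}(y)>\frac14$ or $\omega_{k'}(z_{k'})>\frac14$ for some $k'\ge k$. At a point that does not hit, $\Phi$ and $\Phi^{(k)}$ have the same value and gradient.

The *truncated run* uses the same randomness and index sequence as the true run, but answers with $\Phi^{(k)}$ in place of $\Phi$. It is aborted just before any operation that would violate (N1) or (N2) for $k$. Let $\mathcal H$ be the event that one of its outer points, or its output, hits. If $k$ is neglected in the true run and $\mathcal H$ fails, induction on the operations shows that the two runs coincide. Therefore

$$\Pr(p_T>0\text{ at the true output})\le61\Gamma\delta+\Pr(\mathcal H).\tag{16}$$

The rest of this subsection concerns the truncated run. A sample is *informative* if it is $\frac12$-near $k$. An informative sample *collides at scale $\mu$* if some other sample, earlier or later, is $5\mu$-near $k$ and has its index in the same group. A collision at one scale is also a collision at all larger scales.

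Give an informative sample weight $1$ if it collides at scale $1$. Otherwise give it weight $a_\mu^{-2}$, where $\mu\in\mathcal R$ is its largest scale without a collision. Let $J$ be the total weight. In case (i), $J=0$.

**Lemma 5.** $\mathbb EJ\le16\Gamma^3\delta$.

**Proof.** When the later of two samples is drawn, both outer points and the earlier index are already determined. The two indices thus share a group with conditional probability at most $3/n$. By (N2) and (3), the expected number of informative samples that collide at scale $\mu$ is at most

$$\frac3n\cdot\delta\nu(1)\cdot\frac{\delta\nu(\mu)}{\theta_\mu}=3\delta^2\mu^2\theta_\mu^3.$$

A sample whose smallest collision scale is $\mu\ge2$ has weight $4/(\mu\theta_\mu)^2$. One with no collision has weight $R^{-2}$. Hence

$$\mathbb EJ\le\frac{\delta\nu(1)}{R^2}+3\delta^2\theta_1^3+12\delta^2\sum_{\mu\ge2}\theta_\mu\le16\Gamma^3\delta.\qquad∎$$

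**Lemma 6.** $\Pr(\mathcal H)\le16\,\mathbb EJ+o(1)$ as $D\to\infty$, uniformly in $k$ and in the method.

**Proof.** Let $Z$ be the Gaussian vector consisting of $u_k$ and all masks $\xi$. At each outer point, reveal $\langle u_k,y\rangle$ and all $\langle\xi,y\rangle$. For each index $i$ evaluated there, also reveal the vector

$$Y=\alpha u_k+\sigma_i\sum_{\mu,l}\frac{a_\mu\,\chi\big(\frac{s-l\mu}{8\mu},\frac v{8\mu}\big)}{\sqrt{1+\|y\|^2/\mu^2}}\,\xi_{P(i),\mu,l},\qquad\alpha=-2\beta\chi(s-k,v)p_{k-1}E_k(y).$$

The sum is absent in case (i). Together with $u_1,\dots,u_{k-1}$, these data determine the returned value and gradient. Each observation is linear in $Z$, with coefficients determined by what was revealed before it.

Let $\mathcal F$ be generated by all these observations, $u_1,\dots,u_{k-1}$, the index sequence and the method's randomness. By Lemma 7 in the appendix, $Z$ given $\mathcal F$ has covariance $\Pi/D$, where $\Pi$ projects onto the common kernel $\mathcal K$ of the observed linear maps. Let $\bar u$ and $\Sigma$ be the conditional mean and covariance of $u_k$. We claim that on a regular instance,

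$$\operatorname{tr}\Sigma\ge1-J-Q/D.\tag{17}$$

We may assume $J<1$ and $D>Q$. Then every informative sample $e$ has a largest collision-free scale $\mu=\mu(e)$. Consider the mask

$$\xi_e=\xi_{P(i_e),\,\mu,\,\lfloor k/\mu\rfloor}.$$

Its cut-off in (6) equals $1$ at $w_e$ and vanishes at points that are not $5\mu$-near $k$. By (N1) and the absence of a collision, $\xi_e$ occurs in the vector $Y$ of sample $e$ and in no other such vector.

Writing $\varrho=\|y-u_k\|$, we have

$$|\alpha|\sqrt{1+\|y\|^2}\le2\beta\exp(\tfrac54-\varrho^2)(3+\varrho)\le1.$$

So in the vector $Y$ of sample $e$, the ratio $\rho_e$ of the coefficient of $u_k$ to that of $\xi_e$ satisfies $|\rho_e|\le1/a_{\mu(e)}$.

Let $d\in\mathbb R^D$ be a unit vector orthogonal to the $y$-blocks of all outer points. Define $Z_d$ to have block $d$ at $u_k$, block $-\rho_ed$ at each $\xi_e$, and zeros elsewhere. It annihilates every scalar observation. It also annihilates every $Y$: for an informative sample the two terms cancel, and in all other cases $\alpha=0$ and no $\xi_e$ occurs. Thus $Z_d\in\mathcal K$ and $\|Z_d\|^2\le1+J$, which gives

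$$D\,d^{\mathsf T}\Sigma d=\|\Pi(d,0)\|^2\ge\frac{\langle(d,0),Z_d\rangle^2}{\|Z_d\|^2}\ge1-J.$$

There are at most $Q$ outer points, so there are at least $D-Q$ orthonormal choices of $d$. This proves (17). Consequently,

$$\mathbb E\|\bar u\|^2=1-\mathbb E\operatorname{tr}\Sigma\le\mathbb EJ+o(1).$$

All outer points and the output are $\mathcal F$-measurable. Since $\omega_{k'}(z)\le\langle u_{k'},z/\|z\|\rangle^2$, a hit requires one of at most $2T(Q+1)$ such inner products to exceed $\frac12$ in absolute value. Given $\mathcal F$, each has variance at most $1/D$. Its mean is $0$ for $k'>k$, and at most $\|\bar u\|$ in absolute value for $k'=k$. By the inequalities of Chebyshev and Markov,

$$\Pr(\mathcal H)\le\Pr(\|\bar u\|>\tfrac14)+32T(Q+1)/D\le16\,\mathbb EJ+o(1).\qquad∎$$

### 5.3 The bound on the estimated outer gradient

**Proof of Lemma 3.** The list sizes and drawing times are deterministic, and inner indices are independent of outer ones. So (7) also holds conditionally on all outer indices of the run.

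For an $(r,\mu)$-list $\mathcal L$ drawn at $x_t$, put $\bar h(\mathcal L)=|\mathcal L|^{-1}\sum_e\nabla F(w_e)$. By (7) and convexity,

$$\mathbb E\|\bar h(\mathcal L)-\nabla F(G(x_t))\|^2\le\mu^2\eta^2.\tag{18}$$

Let $\phi$ be fixed before $\mathcal L$ is drawn, with $\frac1n\sum_i\mathbb E\|\phi_i-\nabla F_i(G(x_t))\|^2\le\varsigma^2\eta^2$. Given $\phi$ and the outer points, $\mathrm{Est}(\mathcal L,\phi)$ is an average of independent terms and has mean $\bar h(\mathcal L)$. Hence

$$\mathbb E\|\mathrm{Est}(\mathcal L,\phi)-\bar h(\mathcal L)\|^2\le2(\varsigma^2+\mu^2)\eta^2/r.\tag{19}$$

*Estimator I.* The snapshot table has $\varsigma\le\tau$. Apply (18) and (19) with $r=\tau^2$ and $\mu=1$.

*Estimator II.* Regard the snapshot as level $l^*+1$. Given the outer indices, an entry from level $l$ has mean squared error at most $4\cdot4^l\mu_0^2\eta^2$, by (7) and the age of its list. Level $l\ge1$ is used for index $i$ only if level $l-1$ misses $i$, which has probability at most $\exp(-3l)$. Summing over $l$ gives $\varsigma^2=O(\mu_0^2)=O(I)$. Apply (18) and (19) with $r=I$ and $\mu=1$.

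*Estimator III.* Since $r\ge c\ge\tau^2\ge\lambda^2$, (19) gives $\mathbb E\|h^0-\bar h(\mathcal C)\|^2=O(\eta^2)$. Given the past, $\bar h(\mathcal C)$ and $\bar h(\mathcal S)$ have the same mean. Each averages at least $r/b\ge\lambda^3$ independent terms of variance at most $\lambda^2\eta^2$. Therefore

$$\mathbb E\|h^0-\bar h(\mathcal S)\|^2=O(\eta^2).\tag{20}$$

Put $d_{ee'}=\|w_e-w_{e'}\|$, and let $\bar d^{\,2}$ be the average of $d_{ee'}^2$ over $\mathcal L_t\times\mathcal S$. By (7), $\mathbb E\bar d^{\,2}\le9\lambda^2\eta^2$, even conditionally on all outer indices. Since $I^2\lambda=n$, (10) gives

$$|U|/n\le2\lambda I/n=2/I\le2/\lambda^2\le\tfrac12.$$

Condition on the set $\mathcal S_t$ and on all randomness used so far, except the outer indices of the samples in $\mathcal L_t\cup\mathcal S_t$. Earlier iterations used only samples of $\mathcal S$ with index in $U$, so this fixes $x_t$ and all outer points. The remaining indices are independent. They are uniform on $[n]$ for $\mathcal L_t$ and uniform on $[n]\setminus U$ for $\mathcal S_t$. Under this conditioning,

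$$\mathbb E\|X_{ee'}\|^2\le n\,d_{ee'}^2,\qquad\|\mathbb E[X_{ee'}\mid i_e]\|\le2d_{ee'},\qquad\|\mathbb E[X_{ee'}\mid i_{e'}]\|\le d_{ee'}.$$

Terms that share neither sample are independent. Summing the other covariances and using (10), the conditional variance of $h_t-h^0$ is at most

$$\Big(\frac n{Ir}+\frac4I+\frac1r\Big)\bar d^{\,2}\le\frac{6\bar d^{\,2}}{\lambda^2}.$$

The conditional mean of $X_{ee'}$ is the average of $\nabla F_i(w_e)-\nabla F_i(w_{e'})$ over $i\notin U$. It is within $2|U|d_{ee'}/n$ of $\nabla F(w_e)-\nabla F(w_{e'})$. Let $\varphi=1-|\mathcal S_t|/|\mathcal S|$ be the fraction of omitted samples. Applying Cauchy–Schwarz to the omitted terms, the conditional mean of $h_t-h^0$ is within

$$(4/\lambda^2+\sqrt\varphi)\,\bar d$$

of $\bar h(\mathcal L_t)-\bar h(\mathcal S)$. The fraction $\varphi$ depends only on outer indices, and $\mathbb E\varphi\le2/\lambda^2$. So $\mathbb E[\varphi\bar d^{\,2}]\le18\eta^2$, and

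$$\mathbb E\|h_t-h^0-\bar h(\mathcal L_t)+\bar h(\mathcal S)\|^2=O(\eta^2).$$

Combine this with (20) and with (18) for $\mathcal L_t$. ∎

## 6 Proof of convergence and complexity analyses

### 6.1 Lower bounds

**Proof of Theorem 2.** Set

$$\delta=\frac1{1000\Gamma^3},\qquad\varepsilon_\Gamma=\frac{\delta^2\gamma^2}{8L^2},\qquad T=\Big\lfloor\frac{\gamma^2}{4L^2\varepsilon}\Big\rfloor.$$

Then $T\ge\tau^2$ and $\delta^2cT\ge\varepsilon_\Gamma c/\varepsilon$. Use the inner components $G_j/\sqrt2$ and the outer components $F_i(w)=H_i(\sqrt Tw)/(LT)$. By Lemma 1, a regular instance satisfies Assumptions 1–3. Its objective is

$$f(x)=\Phi\big(\sqrt{T/2}\,x,\ 0\big)/(LT).$$

Because the $G_j$ are linear, a snapshot method for this instance is, after rescaling, a snapshot method of the same cost for $(G_j,H_i)$.

Suppose its budget is at most $\delta^2cT$. By (16) and Lemmas 5 and 6, the rescaled output has $p_T>0$ with probability at most $317\Gamma^3\delta+o(1)$. So for large $D$, with probability at least $\frac12$ the instance is regular and $p_T=0$ at the output. Hence some fixed regular instance has $p_T=0$ at the output with probability at least $\frac12$. On that event Lemma 2 gives

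$$\|\nabla f(\hat x)\|^2>\gamma^2/(2L^2T)\ge2\varepsilon.$$

Thus $\mathbb E\|\nabla f(\hat x)\|^2>\varepsilon$. In case (i), the argument never used the charge $b'$. ∎

**Proof of Corollary 1.** In each case we verify (i) or (ii) with an absolute $\Gamma$ and with $\tau=O(N^{1/3})$.

(a) For $n=1$, use (i) with $c=1$. Otherwise take $c=\min\{n^{2/3}m^{1/3},n^{4/5}\}$ and $R\in(\tau/2,\tau]$.

If $m\le n^{2/5}$, then $m\le(n/m)^{2/3}\le\tau^2$ and $\nu(1)\le c/m\le\tau^2$. If $m\ge n^{2/5}$, then $\nu(1)\le n^{2/5}\le\tau^2$. So $\nu(1)/R^2\le4$ in both cases. Also $\tau\le2n^{1/4}\le2m$, and $\nu(\mu)\le c\mu/m+c\mu^3/\tau^2$. Hence

$$\theta_\mu^4\le\frac Nn\Big(\frac\tau{m\mu}+\frac\mu\tau\Big)\le\frac4\mu+\frac{2\mu}\tau.$$

The sum of the $\theta_\mu$ over $\mathcal R$ is bounded by two geometric series, so (ii) holds.

(b) The hypothesis $m\ge n^{2/3}$ gives $N^{2/3}\le2m$. Condition (i) holds for $c=\min\{m,N^{2/3}\}$, which yields $\Omega(N^{2/3}/\varepsilon)$.

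It remains to treat $c=\max\{c_1,c_2\}>N^{2/3}$. Then $n\ge2$, $b$ is finite, and $\tau^2\le2m$. With $\lambda$ and $I$ as in (9), we get $\nu(\mu)\le2I\mu\min\{\lambda^2,\mu^2\}$. Therefore

$$\nu(1)\le2I,\qquad\theta_\mu^4\le\frac{4I^2\lambda}n\min\Big\{\frac\lambda\mu,\frac\mu\lambda\Big\}.$$

- If $c=c_1$, take $R\in(\tau/2,\tau]$. Here $I^2\lambda=n$ and $I/\tau^2=n/(N\sqrt b)\le1$.
- If $c=c_2$, take $R\in(n^{1/5}/2,n^{1/5}]$. Then $R\le\tau$, since $c\le N^{4/5}$. Here $I=n^{2/5}$ and $\theta_\mu^4\le4\mu/n^{1/5}$.

In both cases $\nu(1)/R^2\le8$ and the $\theta_\mu$ sum geometrically, so (ii) holds. ∎

### 6.2 Upper bounds

**Proof of Theorem 3.** Put $\Delta_t=g_t-\nabla f(x_t)$. Given the past and $h_t^\circ$, the vector $g_t$ has mean $\partial G(x_t)^{\mathsf T}h_t^\circ$ and variance at most $\tau^2\eta^2/B\le\eta^2$. Projection onto the unit ball does not increase the error of $h_t$. So Lemma 3 gives $\mathbb E\|\Delta_t\|^2=O(\eta^2)$.

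By smoothness, $f(x_{t+1})\le f(x_t)-\eta\|g_t\|+\eta\|\Delta_t\|+\eta^2$. Summing and using Assumption 3,

$$\frac1K\sum_t\|g_t\|\le2\eta+\frac1K\sum_t\|\Delta_t\|.$$

At the output index $\hat t$, the norm $\|g_{\hat t}\|$ is at most twice the left side. Also $\mathbb E\|\Delta_{\hat t}\|^2\le\frac2K\sum_t\mathbb E\|\Delta_t\|^2$. Hence $\mathbb E\|\nabla f(\hat x)\|^2=O(\eta^2)$. ∎

**Proof of Corollary 2.** Take $\eta^2$ to be a small constant multiple of $\varepsilon$. Then $K=O(1/\varepsilon)$ and $K\ge2\tau$, so it suffices to show that the average cost per iteration is $O(c)$. Snapshots and Jacobians contribute $O(N/\tau+\tau^2)=O(c)$.

(a) By (8), Estimator I costs $O(\tau^2\min\{m,\tau^2\})=O(c)$.

(b) If $N<2^9$, use full gradient descent. If $\max\{c_1,c_2\}<N^{2/3}$, decrease $b$ to the largest integer for which this maximum is at least $N^{2/3}$. Such an integer exists because $b=1$ qualifies, and the maximum is then at most $2N^{2/3}$. So we may use Estimator II or III.

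By (8), each $\mathcal L_t$ costs $O(I\lambda^2)=O(c)$. In Estimator II, level $l$ costs

$$O\Big(\frac{(l+1)n\lambda^2/\mu_0^2}{2^l\mu_0}\Big)=O\big((l+1)2^{-l}c\big)$$

per iteration, and these costs sum to $O(c)$. In Estimator III, the lists $\mathcal C$ and $\mathcal S$ cost $O(r)=O(c\lambda)$ per window, which is $O(c)$ per iteration. ∎

Corollaries 1 and 2 together prove Theorem 1.

## 7 Conclusions

The exponent $4/5$ and the threshold $m_0=2/5$ of [1] are properties of the samples that SCVR collects. No step-size rule, momentum term, output rule or amount of memory changes them. With larger inner sums or outer mini-batches, samples of the same kind carry more information than the known rates use, and Theorem 1(b) gives the exact order.

The lower bounds concern snapshot methods in high dimension and do not apply to recursive estimators. Theorem 2 also applies to inner sums smaller than those in Theorem 1, but we do not claim matching upper bounds there.

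## Appendix A

**Lemma 7.** Let $Z\sim\mathcal N(0,\mathrm{Id}/D)$ be independent of $\mathcal F_0$. Observe $\langle\psi_t,Z\rangle$ for $t=1,\dots,t_0$, where each $\psi_t$ is determined by $\mathcal F_0$ and the earlier observations. Given $\mathcal F_0$ and all observations, $Z$ is Gaussian with covariance $\Pi/D$, where $\Pi$ projects onto $\{\psi_1,\dots,\psi_{t_0}\}^\perp$.

**Proof.** Use induction. Given the first $t-1$ observations, $\psi_t$ is fixed and $Z$ is Gaussian with covariance $\Pi_{t-1}/D$. Conditioning on $\langle\psi_t,Z\rangle$ keeps it Gaussian and removes the direction $\Pi_{t-1}\psi_t$ from the projection. ∎

Vector observations are treated coordinate by coordinate. Runs of variable length are padded with $\psi_t=0$.
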